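# Regularizers for Multi–task Learning with a Fixed Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines all lower semicontinuous regularizers for which a given matrix–valued kernel has a representer theorem. The kernel may be any strictly positive definite kernel whose feature map is Hölder continuous of order greater than 1/2, and the data are function values only. We attach to the kernel a matrix algebra, and to each function a Gram matrix in this algebra. The regularizers in question are exactly the nondecreasing functions of the Gram matrix. Among them, the strictly increasing ones are exactly those for which every local minimizer is a kernel expansion. The exponent 1/2 is sharp. The proof rests on a description of all limits of products of minimal norm interpolation operators.

## 1 Introduction

This paper concerns the simultaneous learning of $n$ tasks, collected in a function $f:\mathcal X\to\mathbb R^n$. Micchelli and Pontil [12] model the relations between the tasks by a matrix–valued kernel $K$ and search for $f$ in its reproducing kernel Hilbert space (RKHS) $\mathcal H$. Their main theorem treats functionals which depend on the values $f(x_1),\dots,f(x_m)$ and increase strictly with $\|f\|$. It states that every local minimizer has the form

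$$f=\sum_{j=1}^m K(\cdot,x_j)c_j,\qquad c_j\in\mathbb R^n. \tag{1.1}$$

For global minimizers and scalar kernels see [13]. In multi–task learning one often wishes to penalize something other than the norm, for instance the trace norm of the tasks. We therefore ask which regularizers, for a given kernel, lead to (1.1).

Several converse theorems are known. Argyriou, Micchelli and Pontil [2] showed that a differentiable regularizer with a representer theorem is a nondecreasing function of the norm. Dinuzzo and Schölkopf [7] weakened differentiability to lower semicontinuity, and Yu, Cheng, Schuurmans and Szepesvári [15] gave a characterization without regularity assumptions. These results assume a representer theorem for *arbitrary bounded linear measurements*. That is much more than (1.1), which involves only the values of $f$, and their conclusion is in general false for a fixed matrix–valued kernel.

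The closest earlier result is the second theorem of [2]. It identifies the differentiable regularizers of linear tasks, stored as the columns of a matrix $W$, as the matrix nondecreasing functions of $W^\top W$. The general frameworks of [1, 8] reduce representer theorems to an inequality called orthomonotonicity. In our setting this inequality says that minimal norm interpolation does not increase the regularizer.

We find all lower semicontinuous solutions of this inequality, for every strictly positive definite kernel with a small amount of smoothness. No separability or invariance of the kernel is assumed. Our main result, Theorem 2, replaces $\|f\|^2$ in the theorem of [12] by a matrix $G(f)$ determined by the kernel, and shows that there are no other regularizers. For example, it shows that a mixture of three Gaussians with generic matrix weights allows only functions of the norm, while a single Gaussian allows every increasing function of the matrix of inner products of the tasks.

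In section 2 we define the class of kernels and the matrix $G(f)$. In section 3 we identify the limits of products of interpolation operators, which is the main step. Section 4 contains the representer theorem, its application to Gaussian mixtures, and examples which show that the hypotheses are needed.

## 2 RKHS and Gram matrices

Let $\mathcal Y=\mathbb R^n$, with inner product $(\cdot,\cdot)$, and let $\mathcal H$ be a real RKHS of functions from a set $\mathcal X$ to $\mathcal Y$. As in [12], the operators $K_x:\mathcal Y\to\mathcal H$ are defined by $(y,f(x))=\langle K_xy,f\rangle$, so that $K(x,t)=K_x^*K_t$.

For a finite set $X\subseteq\mathcal X$ of *nodes* we let $\mathcal H_X=\sum_{x\in X}K_x\mathcal Y$, and we denote the orthogonal projection onto $\mathcal H_X$ by $P_X$. For a single node we write $\mathcal H_x$ and $P_x$. The function $P_Xf$ is the minimal norm interpolant of $f$ on $X$. We call the elements of the spaces $\mathcal H_X$ *finite expansions*. They are dense in $\mathcal H$.

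### 2.1 Regular kernels

**Definition 1** *The kernel $K$ is regular if*

(a) *the block matrix $(K(x,t):x,t\in X)$ is positive definite for every finite set $X$;*

(b) *every finite subset of $\mathcal X$ lies on an injective curve $\xi:\mathbb R\to\mathcal X$ such that $s\mapsto K_{\xi(s)}$ is locally Hölder continuous of some order $\alpha>1/2$.*

By (a), $\dim\mathcal H_X=n|X|$ and $\mathcal H_X\cap\mathcal H_Z=\mathcal H_{X\cap Z}$. In suitable coordinates, a finite subset of $\mathbb R^d$ lies on the graph of a polynomial curve. Hence, for $\mathcal X=\mathbb R^d$, condition (b) holds if there is $\beta>1$ such that, on bounded sets,

$$\|K_x-K_t\|^2=\|K(x,x)-K(x,t)-K(t,x)+K(t,t)\|=O(\|x-t\|^\beta). \tag{2.2}$$

This is true of all twice continuously differentiable kernels, and of Matérn kernels of smoothness greater than $1/2$. Unless stated otherwise, $K$ is regular from now on.

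### 2.2 The Gram matrix of a function

Let $\mathcal A$ be the algebra of all bounded operators on $\mathcal H$ which commute with $P_x$ for every $x\in\mathcal X$. It is closed under adjoints and leaves each $\mathcal H_X$ invariant, so its elements commute with every $P_X$. We write $\mathcal A_+$ for the cone of its positive semidefinite elements and $\preceq$ for the corresponding order.

An operator $T\in\mathcal A$ which vanishes on one space $\mathcal H_x$ is zero. Indeed, if $\|P_x-P_t\|<1$ then $P_t$ maps $\mathcal H_x$ onto $\mathcal H_t$, so $T$ vanishes on $\mathcal H_t$ too. The projections are norm continuous along the curves of Definition 1, so $T$ vanishes on every $\mathcal H_t$.

We fix $x_0\in\mathcal X$. Restriction to $\mathcal H_{x_0}$ thus identifies $\mathcal A$ with an algebra of $n\times n$ matrices. If $\tau(T)$ denotes the trace of this restriction, then $\tau(S^*T)$ is an inner product on $\mathcal A$. We define the *Gram matrix* of $f\in\mathcal H$ as the unique $G(f)\in\mathcal A$ such that

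$$\tau(TG(f))=\langle Tf,f\rangle,\qquad T\in\mathcal A. \tag{2.3}$$

In particular, $\tau(G(f))=\|f\|^2$. We compute examples in section 4.1.

**Proposition 1** *For all $f,g\in\mathcal H$ and every finite set $X$:*

(a) *$G(f)\in\mathcal A_+$, and $G(g)\preceq G(f)$ if and only if $\|Tg\|\le\|Tf\|$ for all $T\in\mathcal A$.*

(b) *$G(f)=G(P_Xf)+G(f-P_Xf)$.*

(c) *Every $B\in\mathcal A_+$ equals $G(w)$ for some finite expansion $w$ orthogonal to $\mathcal H_X$.*

PROOF. The right side of (2.3) is unchanged when $T$ is replaced by $T^*$, so $G(f)$ is self–adjoint. For $B=G(f)-G(g)$ we have $\tau(TBT^*)=\|Tf\|^2-\|Tg\|^2$. This is nonnegative if $B\succeq0$. Otherwise it is negative when $T$ is the spectral projection of $B$ for a negative eigenvalue. Taking also $g=0$, we obtain (a).

Property (b) holds because $P_X$ commutes with $\mathcal A$.

For (c), let $u\perp\mathcal H_X$ be a finite expansion, and let $Q\in\mathcal A$ be the projection onto the null space of $G(u)$. Suppose that $Q\ne0$. Choose $Z\supseteq X$ with $u\in\mathcal H_Z$, a point $x\notin Z$, and a nonzero $v\in(I-P_Z)Q\mathcal H_x$. Then $G(u+v)=G(u)+G(v)$ and $\tau(QG(v))=\|v\|^2>0$. As an $n\times n$ matrix, $G(u+v)$ therefore has larger rank than $G(u)$. Starting from $u=0$, we reach in at most $n$ steps a finite expansion $u\perp\mathcal H_X$ with $G(u)$ invertible. Equation (2.3) gives $G(Tu)=TG(u)T^*$ for $T\in\mathcal A$, so we may take $w=B^{1/2}G(u)^{-1/2}u$. ∎

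## 3 Products of interpolation operators

Let $\Sigma$ be the closure, in operator norm, of the set of all products $P_{X_1}\cdots P_{X_k}$, where $k\ge1$ and the sets $X_i$ are finite and nonempty. It is closed under products and adjoints. This section is devoted to the following result.

**Theorem 1** *If $K$ is regular, then $\Sigma$ is the set of all compact operators of norm at most one which commute with $\mathcal A$.*

We first obtain rotations of $\mathcal H_X$ by moving the nodes around closed paths. We then show that, when there are many nodes, these rotations generate large classical groups. Finally, we delete nodes until the only operators which commute with the rotations are those accounted for by $\mathcal A$.

Operators on $\mathcal H_X$ are extended by zero on $\mathcal H_X^\perp$. We denote by $\Gamma_X$ the set of orthogonal transformations of $\mathcal H_X$ which belong to $\Sigma$. It is a closed subgroup of the orthogonal group, hence a compact Lie group.

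### 3.1 Moving the nodes

Fix a curve as in Definition 1 and identify it with $\mathbb R$. Sets of $m$ nodes on the curve are then the points of the open convex set

$$\Delta_m=\{(s_1,\dots,s_m):s_1<\dots<s_m\}.$$

A *move* is a segment in $\Delta_m$ along which only one coordinate changes. A *path* is a finite sequence of consecutive moves.

Transporting vectors by many successive projections is familiar from the quantum Zeno effect, see e.g. [5]. A planar form of it is used in [7]. The estimate below is Young's argument [14].

**Lemma 1** *To each move from $X$ to $X'$ there corresponds an isometry $U\in\Sigma$ of $\mathcal H_X$ onto $\mathcal H_{X'}$ which fixes every element of $\mathcal H_{X\cap X'}$. It depends continuously on the endpoints, and it is the identity for the trivial move. Two consecutive moves of the same node give the same isometry as the combined move.*

PROOF. Write $P(s)$ for the projection when the moving node is at $s$. We have $P_X=L(L^*L)^{-1}L^*$ with $L=(K_x:x\in X)$. Hence $\|P(s)-P(t)\|\le C|s-t|^\alpha$, with $C$ uniform on compact convex subsets of $\Delta_m$. For $r$ between $s$ and $t$, the operator

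$$P(t)P(s)-P(t)P(r)P(s)=P(t)\big(P(t)-P(r)\big)\big(P(s)-P(r)\big)P(s)$$

has norm at most $C^2|t-s|^{2\alpha}$.

Let $\Pi$ be the ordered product of the projections over a partition of the segment from $s$ to $t$. If there are $k$ interior points, one of them has its two neighbors within $2|t-s|/k$ of each other. Deleting such points successively gives

$$\|\Pi-P(t)P(s)\|\le C'|t-s|^{2\alpha},\qquad C'=C^2\sum_{k\ge1}(2/k)^{2\alpha}<\infty. \tag{3.4}$$

Applying (3.4) on each subinterval, we see that refining a partition of mesh $\delta$ changes $\Pi$ by at most $C'|t-s|\delta^{2\alpha-1}$. So the products converge in norm as $\delta\to0$, locally uniformly in the endpoints. The limit $U$ lies in $\Sigma$ and depends continuously on the endpoints.

A step of length $\eta$ reduces the squared norm of a vector in the current range by a fraction at most $C^2\eta^{2\alpha}$. These fractions have sum tending to zero, so $U$ is isometric on $\mathcal H_X$. It is onto $\mathcal H_{X'}$ because the dimensions agree. Every factor fixes $\mathcal H_{X\cap X'}$. The last assertion follows by concatenating partitions and noting that the reverse move gives $U^*$. ∎

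For a path $p$ we let $U_p$ be the product of the isometries of its moves, and we call it the *transport* along $p$.

**Lemma 2** *If $X,X'\in\Delta_m$ both contain $Z$, there are paths from $X$ to $X'$ whose transports are arbitrarily close to the identity on $\mathcal H_Z$.*

PROOF. By exchanging nodes one at a time we may assume that $|Z|=m-1$. As long as the remaining node does not have to pass a node of $Z$, we move it directly, and this fixes $\mathcal H_Z$. To take it from $z-\epsilon$ to $z+\epsilon$, where $z\in Z$, we first move $z$ to $z+\epsilon$ and then move $z-\epsilon$ to $z$. Both moves fix $\mathcal H_{Z\setminus\{z\}}$. The first fixes $\mathcal H_{z-\epsilon}$ and the second fixes $\mathcal H_{z+\epsilon}$. Their product $U$ therefore satisfies

$$\|UK_z-K_z\|\le2\|K_z-K_{z-\epsilon}\|+2\|K_z-K_{z+\epsilon}\|,$$

which tends to zero with $\epsilon$. The opposite direction is symmetric, and at most $m-1$ such passages are needed. ∎

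For a Lie algebra $\mathfrak g$ of skew–symmetric operators on a Euclidean space, we let $\mathcal N(\mathfrak g)$ be the common null space of its elements. We let $\mathcal C(\mathfrak g)$ be the algebra of all operators on that space which commute with $\mathfrak g$.

**Definition 2** *We say that $\mathfrak g$ has level $D$ if it is generated by operators of rank at most $2n$ and every invariant subspace of dimension less than $D$ is contained in $\mathcal N(\mathfrak g)$. We say that $\mathfrak g$ is attained on $X$ if it is a subalgebra of the Lie algebra of $\Gamma_X$, acting on $\mathcal H_X$.*

**Lemma 3** *Let $m\ge3$ and $X\in\Delta_m$. There is a Lie algebra $\mathfrak g$ of level $m-1$, attained on $X$, such that $\mathcal N(\mathfrak g)\cap\mathcal H_Z=\{0\}$ for every proper subset $Z$ of $X$.*

PROOF. A *rectangle* at $X'\in\Delta_m$ is a closed path which moves the $i$-th node, moves the $j$-th node, and then moves them back in the same order. For fixed $X'$ and $i\ne j$, let $R$ be the closed group generated by the transports of these rectangles. It is connected, since a rectangle can be shrunk to a point. It fixes a subspace of codimension $2n$ in $\mathcal H_{X'}$, so its Lie algebra consists of operators of rank at most $2n$.

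Consider the subgroups $U_p^*RU_p$ of $\Gamma_X$, for all $X',i,j$ and all paths $p$ from $X$ to $X'$. Let $\Lambda$ be the group which they generate, and let $\mathfrak g$ be the Lie algebra generated by their Lie algebras. Then $\mathfrak g$ and $\Lambda$ have the same invariant subspaces, and $\mathcal N(\mathfrak g)$ is the space of vectors fixed by $\Lambda$.

*Step 1: every closed path at $X$ has its transport in $\Lambda$.* This is the usual lasso argument for holonomy groups, see [11]. Call two paths $p,q$ from $X$ with a common endpoint equivalent if $U_q^*U_p\in\Lambda$. By a box we mean a product of open intervals contained in $\Delta_m$.

Interchanging two consecutive moves of different nodes inside a box gives an equivalent path, because $U_q^*U_p$ is then the transport of a rectangle, conjugated back to $X$. By sorting and merging moves, we may thus replace a part of a path lying in a box by any other path in that box with the same ends.

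For a closed path $p$, let $p_\lambda=X+\lambda(p-X)$, $0\le\lambda\le1$. Divide $p_\lambda$ into finitely many pieces, each lying in a box. For $\lambda'$ near $\lambda$, the corresponding pieces of $p_{\lambda'}$ lie in the same boxes. Join corresponding division points by paths in the intersections of consecutive boxes, and replace the pieces one at a time. This shows that $p_\lambda$ and $p_{\lambda'}$ are equivalent. Hence $p=p_1$ is equivalent to the trivial path $p_0$.

*Step 2: the null space.* Let $f\in\mathcal N(\mathfrak g)$. By Step 1, the function $f_{X'}=U_pf$ depends only on the endpoint $X'$ of $p$. It has norm $\|f\|$. By Lemma 2, for any set $Z$ the projection $P_Zf_{X'}$ is the same for all $X'\supseteq Z$.

Suppose that $f\in\mathcal H_Z$, where $Z\subset X$ and $|Z|=m-1$. For every $u\notin Z$ on the curve we get $P_Zf_{Z\cup\{u\}}=f$, and equality of the norms gives $f_{Z\cup\{u\}}=f$. It follows that $P_uf_{X'}=P_uf$ whenever $u\in X'$, that is, $f_{X'}=P_{X'}f$ for every $X'$. Comparing norms again, we see that $f\in\mathcal H_{X'}$ for every $X'$. Choosing $X'$ disjoint from $X$ gives $f=0$.

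*Step 3: small invariant subspaces.* Let $W$ be an invariant subspace of dimension $w\le m-2$. By Step 1, $W_{X'}=U_pW$ depends only on $X'$. The orthogonal projection $Q_{X'}$ onto $W_{X'}$ is continuous in $X'$. By Lemma 2, for $v\in\mathcal H_Z$ the number $\|Q_{X'}v\|$ is the same for all $X'\supseteq Z$. Therefore

$$\rho(Z)=\dim Q_{X'}\mathcal H_Z$$

depends only on $Z$.

If $|Z|<m$ and $\rho(Z)<w$, then every open interval contains a point $u$ with $\rho(Z\cup\{u\})>\rho(Z)$. To see this, complete $Z$ to a set $X'\in\Delta_m$ using points of that interval. Since $Q_{X'}\mathcal H_{X'}$ has dimension $w$, one of the added points satisfies $Q_{X'}\mathcal H_u\not\subseteq Q_{X'}\mathcal H_Z$. Choosing nodes one at a time, we conclude that $\rho(Z)=w$ for a dense set of $Z\in\Delta_{m-2}$.

Let $U$ be the transport of a rectangle at $X'$ whose unmoved nodes form such a set $Z$. Then $W_{X'}\cap\mathcal H_Z^\perp=\{0\}$. Since $U$ preserves $W_{X'}$ and fixes $\mathcal H_Z$, the vector $Uv-v$ lies in this intersection for every $v\in W_{X'}$. So $U$ is the identity on $W_{X'}$. By continuity the same holds for all rectangles. Hence $\Lambda$ fixes every element of $W$, that is, $W\subseteq\mathcal N(\mathfrak g)$. ∎

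### 3.2 Operators of low rank

Let $\mathbb F$ be the real numbers, the complex numbers or the quaternions. We write $\mathfrak u(\ell,\mathbb F)$ for the skew–Hermitian $\ell\times\ell$ matrices over $\mathbb F$. We write $\mathfrak{su}(\ell,\mathbb F)$ for $\mathfrak{so}(\ell)$, $\mathfrak{su}(\ell)$ and $\mathfrak{sp}(\ell)$, respectively.

The next lemma is an instance of a known principle: an element of small rank forces a large representation to be a classical one. See [9] for results of this type on groups. We prove the version we need from the standard structure and weight theory of compact Lie algebras [4].

**Lemma 4** *There is $D_0$, depending only on $n$, with the following property. If $\mathfrak g$ has level $D\ge D_0$, then it is linearly spanned by operators of rank at most $2n$. Moreover, there is an isometric identification*

$$\mathcal N(\mathfrak g)^\perp=\bigoplus_i\mathbb F_i^{\ell_i\times k_i},\qquad k_i\le8n,\qquad\dim_{\mathbb R}\mathbb F_i^{\ell_i}\ge D, \tag{3.5}$$

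*under which $\bigoplus_i\mathfrak{su}(\ell_i,\mathbb F_i)\subseteq\mathfrak g\subseteq\bigoplus_i\mathfrak u(\ell_i,\mathbb F_i)$, the matrices acting by left multiplication.*

PROOF. The span of the elements of $\mathfrak g$ of rank at most a given number is invariant under inner automorphisms, so it is an ideal. This proves the first assertion.

Put $\mathcal V=\mathcal N(\mathfrak g)^\perp$. The algebra $\mathfrak g$ is the direct sum of its center and compact simple ideals. Let $\mathfrak s$ be a simple ideal. Some generator fails to commute with $\mathfrak s$, so a commutator gives a nonzero element of $\mathfrak s$ of rank at most $4n$. Such elements span $\mathfrak s$. The nonzero invariant subspace $\mathfrak s\mathcal V$ therefore satisfies

$$D\le\dim\mathfrak s\mathcal V\le4n\dim\mathfrak s.$$

For $D_0$ large, every simple ideal is thus of the form $\mathfrak{su}(\ell,\mathbb F)$, with $\ell$ as large as we wish in terms of $n$.

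Write the weights of $\mathfrak s$ on the complexification of $\mathcal V$ in standard coordinates, $\mu=\sum_{j=1}^p\mu_j\varepsilon_j$. In the complex case they are taken modulo $\sum_j\varepsilon_j$. We may assume that $p>8n+2$. A nonzero element of $\mathfrak s$ of rank at most $4n$ is conjugate to an element of the Cartan subalgebra on which the root $\varepsilon_1-\varepsilon_2$ does not vanish. Subtracting its reflection in this root gives a nonzero multiple of the coroot, of rank at most $8n$. Consequently,

$$\text{at most }8n\text{ weights, counted with multiplicity, have }\mu_1\ne\mu_2. \tag{3.6}$$

The set of weights is invariant under permutations of the coordinates, and a nonconstant vector of length $p-2$ has at least $p-2$ rearrangements. By (3.6), deleting any two unequal coordinates of a weight must leave a constant vector. Hence all coordinates of a weight, with at most one exception, have a common value.

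In the complex case we normalize this value to zero. In the other two cases it must be zero, since changing the signs of two coordinates gives another weight. So every weight has the form $a\varepsilon_j$, and pairing with a coroot shows that $a$ is an integer. If $|a|\ge2$, the root string through $a\varepsilon_1$ contains the weight $\pm((|a|-1)\varepsilon_1+\varepsilon_2)$, which is impossible. All nonzero weights are therefore among the $\pm\varepsilon_j$.

It follows that each nontrivial irreducible constituent is the defining representation or its dual. By (3.6) there are at most $8n$ of them. As a real module, $\mathfrak s\mathcal V$ is thus an orthogonal sum of $k\le8n$ copies of $\mathbb F^\ell$, which we identify with $\mathbb F^{\ell\times k}$.

The operators on this space which commute with $\mathfrak s$ are the right multiplications by $\mathbb F^{k\times k}$. They form a space of dimension at most $256n^2$. For $D_0$ large, any other simple ideal has greater dimension than this, so it annihilates $\mathfrak s\mathcal V$. The spaces $\mathfrak s\mathcal V$ are therefore mutually orthogonal. They span $\mathcal V$: on their orthogonal complement $\mathfrak g$ acts commutatively, and a nonzero complement would contain an invariant subspace of dimension one or two.

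Finally, a generator of rank at most $2n$ acts on $\mathbb F^{\ell\times k}$ as $v\mapsto av+vb$. Its commutator with any right multiplication is a right multiplication of rank at most $4n$. A nonzero right multiplication has rank at least $\ell>4n$. So $b$ is central in $\mathbb F^{k\times k}$, and the generator acts by left multiplication. In particular, each column $\mathbb F^\ell$ is invariant under $\mathfrak g$ and has real dimension at least $D$. ∎

We enlarge $D_0$ so that $D_0\ge4(8n^2+3)$. In the situation of Lemma 4, let $\mathcal M=\bigoplus_i\mathbb F_i^{\ell_i\times\ell_i}$ act by left multiplication on (3.5) and by zero on $\mathcal N(\mathfrak g)$. Then $\mathfrak g$ and $\mathcal M$ have the same commutant, namely

$$\mathcal C(\mathfrak g)=\operatorname{End}(\mathcal N(\mathfrak g))\oplus\bigoplus_i\mathbb F_i^{k_i\times k_i}, \tag{3.7}$$

where the matrices act on the right. If $\mathcal N(\mathfrak g)=\{0\}$, the commutant of $\mathcal C(\mathfrak g)$ is $\mathcal M$.

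We now delete a node. That compressing a Lie algebra by a projection can enrich it was observed in quantum control [6]. The last part of the following proof is Arveson's commutant lifting argument [3].

**Lemma 5** *Let $\mathfrak g$ be attained on $X$ and have level $D\ge D_0$, and let $Z$ be obtained from $X$ by deleting one node. There is a Lie algebra $\mathfrak h$ of level $D-n$, attained on $Z$, such that*

$$\mathcal N(\mathfrak h)=\mathcal N(\mathfrak g)\cap\mathcal H_Z,\qquad\dim\mathcal C(\mathfrak h)\le\dim\mathcal C(\mathfrak g).$$

*The inequality is strict unless $\mathcal H_Z$ is invariant under $\mathcal C(\mathfrak g)$.*

PROOF. Put $P=P_Z$ and let $\mathfrak h$ be the Lie algebra generated by $P\mathfrak gP$. For $A\in\mathfrak g$, the operators $(Pe^{tA/k}P)^k\in\Sigma$ converge to $e^{tPAP}P$ as $k\to\infty$. So $\mathfrak h$ is attained on $Z$. By Lemma 4, it is generated by operators of rank at most $2n$.

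Let $\mathcal B$ be the associative algebra on $\mathcal H_Z$ generated by $\mathfrak h$ and the identity. We claim that

$$P\mathcal MP\subseteq\mathcal B. \tag{3.8}$$

Fix a block $\mathbb F^{\ell\times k}$ in (3.5) and a basis of the $n$–dimensional space $\mathcal H_X\ominus\mathcal H_Z$. The components of this basis in the block have at most $8n^2$ columns in all. The orthogonal complement $L$ of these columns over $\mathbb F$ has dimension at least 3.

The elements of $\mathfrak{su}(L)\subseteq\mathfrak g$ are skew–symmetric and annihilate $\mathcal H_X\ominus\mathcal H_Z$, so they equal their own compressions. As a real associative algebra they generate all $\mathbb F$–linear maps of $L$. Hence, for a unit vector $e\in L$, left multiplication by $ee^*$ on the block lies in $\mathcal B$ and equals its own compression.

The group with Lie algebra $\mathfrak{su}(\ell,\mathbb F)$ is transitive on the unit sphere of $\mathbb F^\ell$. So any $u,v\in\mathbb F^\ell$ can be written as $u=Ae$, $v=Be$ with $A,B\in\mathfrak{su}(\ell,\mathbb F)+\mathbb RI$. Then

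$$P(uv^*)P=(PAP)(ee^*)(PB^*P)\in\mathcal B.$$

The matrices $uv^*$ span $\mathbb F^{\ell\times\ell}$, which proves (3.8).

If $f\in\mathcal H_Z$ is not in $\mathcal N(\mathfrak g)$, then $\dim\mathcal Mf\ge D$, and (3.8) gives $\dim\mathcal Bf\ge D-n$. On the other hand, $\mathfrak h$ annihilates $\mathcal N(\mathfrak g)\cap\mathcal H_Z$. This proves the assertions about the level and the null space.

Now let $T\in\mathcal C(\mathfrak h)$ and put $\mathcal M_1=\mathcal M+\mathbb RI$. On the span of $\mathcal M_1\mathcal H_Z$ we define

$$\tilde T\Big(\sum_aM_af_a\Big)=\sum_aM_aTf_a,\qquad M_a\in\mathcal M_1,\ f_a\in\mathcal H_Z.$$

This is well defined. Indeed, for $M\in\mathcal M_1$ and $g\in\mathcal H_Z$, (3.8) gives

$$\Big\langle\sum_aM_aTf_a,\,Mg\Big\rangle=\Big\langle TPM^*\sum_aM_af_a,\,g\Big\rangle,$$

so $\sum_aM_aTf_a$ vanishes when $\sum_aM_af_a$ does. We set $\tilde T=0$ on the orthogonal complement in $\mathcal H_X$. Then $\tilde T$ commutes with $\mathcal M$ and extends $T$. Thus $T\mapsto\tilde T$ is a linear injection of $\mathcal C(\mathfrak h)$ into the space of those elements of $\mathcal C(\mathfrak g)$ which leave $\mathcal H_Z$ invariant. ∎

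### 3.3 Proof of Theorem 1

Every element of $\Sigma$ is a compact contraction which commutes with $\mathcal A$. Conversely, let $A$ be such an operator. It is a norm limit of operators $B=P_FAP_F$ with $F$ finite and nonempty, and these commute with $\mathcal A$. We fix $F$ and show that $B\in\Sigma$.

*Step 1: finitely many nodes determine $\mathcal A$ on $\mathcal H_F$.* For finite $X\supseteq F$, let $\mathcal A_X$ be the algebra of operators on $\mathcal H_X$ which commute with $P_x$ for all $x\in X$. Its restriction to $\mathcal H_F$ is a finite dimensional space which decreases as $X$ grows. Choose $F'\supseteq F$ for which this space has the smallest dimension. We claim that every $T\in\mathcal A_{F'}$ agrees on $\mathcal H_F$ with an element of $\mathcal A$.

We may assume that $\|T\|\le1$. For each $X\supseteq F'$ there is $T_X\in\mathcal A_X$ which agrees with $T$ on $\mathcal H_F$. Replacing it by $T_X\chi(T_X^*T_X)$, where $\chi(\lambda)=\max(1,\lambda)^{-1/2}$, preserves this property and makes it a contraction. A weak operator cluster point of the net $(T_X)$ commutes with every $P_x$ and agrees with $T$ on $\mathcal H_F$. This proves the claim.

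*Step 2: deleting nodes.* Fix a curve through $F'$ as in Definition 1. Put $c=17n^2$ and choose $m$ so large that

$$m-c\ge|F'|,\qquad m-1-cn\ge\max(D_0,\ 8n|F|+4).$$

Let $\mathfrak g$ be the algebra given by Lemma 3 on $m$ nodes. Its null space has dimension at most $n$, since it meets a subspace of codimension $n$ trivially. In (3.5) we have $\sum_ik_i\le mn/(m-1)\le2n$. By (3.7),

$$\dim\mathcal C(\mathfrak g)\le n^2+4(2n)^2=c.$$

We apply Lemma 5 once. By Lemma 3, the resulting algebra has null space zero.

We then repeat the following operation. Conjugate the current algebra by a transport, so that it is attained on a set $X$ of the same size which contains $F'$. If there is $x\in X$ such that $\mathcal H_{X\setminus\{x\}}$ is not invariant under its commutant, delete $x$ by Lemma 5. Otherwise stop.

Each repetition which deletes a node lowers the dimension of the commutant. So at most $c$ nodes are deleted in all, and our choice of $m$ permits every step. We end with an algebra $\mathfrak h$ of level $\max(D_0,8n|F|+4)$ and null space zero, attained on a set $X\supseteq F'$. Its commutant leaves every $\mathcal H_{X\setminus\{x\}}$ invariant. Taking intersections and adjoints, we see that $\mathcal C(\mathfrak h)$ commutes with $P_Z$ for every $Z\subseteq X$.

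*Step 3: dilation.* By Step 1, each element of $\mathcal C(\mathfrak h)$ agrees on $\mathcal H_F$ with an element of $\mathcal A$. It therefore commutes with $B$ as well as with $P_F$. In the decomposition (3.5) for $\mathfrak h$, the operators $P_F$ and $B$ are thus left multiplications by matrices $\Pi_i$ and $B_i$. Here $\Pi_i$ is an orthogonal projection of rank at most $n|F|$, the matrix $B_i=\Pi_iB_i\Pi_i$ is a contraction, and $\ell_i\ge2n|F|+1$.

On the sum of the range of $\Pi_i$ and an orthogonal copy of it, we form the Halmos dilation [10]

$$\begin{pmatrix}B_i&(I-B_iB_i^*)^{1/2}\\(I-B_i^*B_i)^{1/2}&-B_i^*\end{pmatrix}.$$

We extend it to a unitary matrix $U_i$ on $\mathbb F_i^{\ell_i}$. In the real and complex cases we use a spare dimension to make its determinant one. Then $U_i$ lies in the connected group with Lie algebra $\mathfrak{su}(\ell_i,\mathbb F_i)$. By Lemma 4, $U=\bigoplus_iU_i$ belongs to $\Gamma_X$. Therefore $B=P_FUP_F\in\Sigma$. ∎

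## 4 Regularization and the representer theorem

Let $\Omega:\mathcal H\to[0,\infty]$ be a regularizer and let $X=\{x_1,\dots,x_m\}$. We consider the functionals

$$E(f)=V\big((f(x_1),\dots,f(x_m)),\ \Omega(f)\big), \tag{4.9}$$

where $V:\mathcal Y^m\times[0,\infty]\to(-\infty,\infty]$ is strictly increasing in its last variable and otherwise arbitrary. The case $\Omega(f)=\|f\|^2$ is that of [12]. Among these functionals are the least squares functionals

$$\sum_{j=1}^m\|f(x_j)-y_j\|^2+\gamma\,\Omega(f),\qquad y_j\in\mathcal Y,\ \gamma>0. \tag{4.10}$$

A function $h$ on $\mathcal A_+$ is *nondecreasing* if $B\preceq B'$ implies $h(B)\le h(B')$. It is *strictly increasing* if, in addition, the inequality is strict when $B\ne B'$.

**Theorem 2** *Let $K$ be regular and let $\Omega$ be lower semicontinuous in the norm topology.*

(a) *Every functional (4.10) has a minimizer of the form (1.1) if and only if*

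$$\Omega(f)=h(G(f)),\qquad f\in\mathcal H, \tag{4.11}$$

*for a nondecreasing function $h$ on $\mathcal A_+$.*

(b) *The representation (4.11) holds with $h$ strictly increasing if and only if the functionals (4.10) attain their minima and every local minimizer of every functional (4.9) has the form (1.1).*

PROOF. (a) Suppose that (4.11) holds with $h$ nondecreasing. By Proposition 1,

$$\Omega(P_Xf)\le\Omega(f)\quad\text{for all }f\text{ and all finite nonempty }X. \tag{4.12}$$

Since $P_Xf$ and $f$ agree on $X$, it suffices to minimize (4.10) over $\mathcal H_X$. On this finite dimensional space the functional is lower semicontinuous and coercive, so it attains its minimum.

For the converse, we first derive (4.12) by the limiting argument of [2, 7]. We may assume that $\Omega(f)<\infty$. Put $y_j=f(x_j)$ and let $f_\gamma\in\mathcal H_X$ minimize (4.10). Comparison with $f$ gives

$$\sum_{j=1}^m\|f_\gamma(x_j)-y_j\|^2+\gamma\,\Omega(f_\gamma)\le\gamma\,\Omega(f).$$

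Hence $\Omega(f_\gamma)\le\Omega(f)$, and $f_\gamma\to P_Xf$ as $\gamma\to0$. Lower semicontinuity gives (4.12). Iterating (4.12) and using lower semicontinuity again, we get $\Omega(Af)\le\Omega(f)$ for all $A\in\Sigma$.

Now let $G(g)\preceq G(f)$. By Proposition 1(a), the formula $A(Tf)=Tg$, $T\in\mathcal A$, defines a contraction on the finite dimensional space $\mathcal Af$. We extend it by zero on the orthogonal complement, which is also invariant under $\mathcal A$. Then $A$ has finite rank and commutes with $\mathcal A$, so $A\in\Sigma$ by Theorem 1. Since $g=Af$, we conclude that $\Omega(g)\le\Omega(f)$. Thus (4.11) defines a nondecreasing function $h$. Its domain is all of $\mathcal A_+$ by Proposition 1(c).

(b) Let $h$ be strictly increasing. The minima of (4.10) are attained by (a). If $f\notin\mathcal H_X$, write $f=u+w$ with $u=P_Xf$ and $w\ne0$. For $0\le\lambda<1$, the function $u+\lambda w$ agrees with $f$ on $X$, and

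$$G(f)-G(u+\lambda w)=(1-\lambda^2)G(w)$$

is a nonzero element of $\mathcal A_+$. So $E(u+\lambda w)<E(f)$. Letting $\lambda\to1$ shows that $f$ is not a local minimizer.

Conversely, assume the two properties in (b). By (a), the representation (4.11) holds with $h$ nondecreasing. Suppose that $B\preceq B'$, $B\ne B'$ and $h(B)=h(B')$. By Proposition 1(c), there are a finite set $X$, a function $u\in\mathcal H_X$ with $G(u)=B$, and a nonzero $w\perp\mathcal H_X$ with $G(w)=B'-B$.

Let $V(y,t)=\arctan t$ if $y$ is the list of values of $u$ on $X$, and let $V(y,t)=2+\arctan t$ otherwise. By (4.12), $u$ minimizes $E$. So does $u+w$, since it agrees with $u$ on $X$ and has Gram matrix $B'$. But $u+w\notin\mathcal H_X$, a contradiction. ∎

### 4.1 Gaussian mixtures

For many kernels the algebra $\mathcal A$ is found by solving linear equations for an $n\times n$ matrix.

**Proposition 2** *Let $K$ be a regular kernel on $\mathbb R^d$ which satisfies (2.2). Suppose that $K(x,x)=I$ and that $K(x,t)$ is a symmetric matrix for all $x,t$. Then $\mathcal A$ consists of the operators $f\mapsto Mf$, where $M$ is a constant matrix which commutes with every $K(x,t)$.*

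PROOF. For $T\in\mathcal A$ put $M(x)=K_x^*TK_x$. Since $P_x=K_xK_x^*$, we have $TK_x=K_xM(x)$ and $K_x^*T=M(x)K_x^*$. Hence $(Tf)(x)=M(x)f(x)$ and

$$M(x)K(x,t)=K(x,t)M(t).$$

By (2.2), $K(x,t)=I+O(\|x-t\|^\beta)$ locally. As $M$ is bounded, it follows that $M(x)-M(t)=O(\|x-t\|^\beta)$. Since $\beta>1$, $M$ is constant.

Conversely, let $M$ commute with every $K(x,t)$. Then $I\otimes M$ commutes with each block matrix $(K(x,t):x,t\in X)$, and so with its square root. The map $\sum_xK_xc_x\mapsto\sum_xK_xMc_x$ therefore extends to a bounded operator, which is $f\mapsto Mf$. Its adjoint is obtained in the same way from $M^\top$. Both leave every $\mathcal H_x$ invariant, so the operator lies in $\mathcal A$. ∎

We apply this to the matrix–valued Gaussian mixtures of [12],

$$K(x,t)=\sum_{j=1}^sA_je^{-\sigma_j\|x-t\|^2},$$

where the $\sigma_j>0$ are distinct and the matrices $A_j\succeq0$ have a positive definite sum. These kernels are regular. After a linear change of the outputs we may assume that $\sum_jA_j=I$. Since the Gaussians are linearly independent, $\mathcal A$ is the commutant of $A_1,\dots,A_s$.

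If $s=1$, then $\mathcal A=\mathbb R^{n\times n}$ and $G(f)=(\langle f_\ell,f_q\rangle)_{\ell,q}$, with inner products taken in the scalar RKHS. The regularizers of Theorem 2(b) are the strictly increasing functions of this matrix. They include $\operatorname{trace}G(f)^{p/2}$ for every $p>0$, which is the trace norm for $p=1$ and is not convex for $p<1$.

If $s=2$ and $A_1$ has simple eigenvalues, then $\mathcal A$ consists of the matrices which are diagonal in the eigenbasis of $A_1$. The regularizers are the increasing functions of the $n$ norms of the components of $f$ in this basis.

If $s\ge3$, the matrix $A_1$ has simple eigenvalues, and $A_2$ has no zero entries in the eigenbasis of $A_1$, then $\mathcal A=\mathbb RI$. The regularizers are the increasing functions of $\|f\|$. For these kernels the sufficient condition of [12] is also necessary.

### 4.2 The role of the hypotheses

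The Hölder exponent in Definition 1 cannot be lowered to $1/2$. The scalar kernel $K(x,t)=e^{-|x-t|}$ on $\mathbb R$ is strictly positive definite and has this exponent. Its algebra is $\mathbb RI$, because the argument of section 2.2 uses only continuity. A function $u\in\mathcal H_X$ satisfies $u''=u$ off $X$ and vanishes at infinity, so $|u|$ attains its maximum on $X$. Thus $\|P_Xf\|_\infty\le\|f\|_\infty$. Consider the continuous regularizer

$$\Omega(f)=\|f\|^2+\|f\|_\infty^2.$$

If $f\notin\mathcal H_X$, then $\Omega$ is smaller than $\Omega(f)$ at every other point of the segment from $f$ to $P_Xf$. So $\Omega$ has both properties in Theorem 2(b). It is not a function of the norm, since $K(\cdot,0)$ has supremum one, while the unit vector along $K(\cdot,0)+K(\cdot,1)$ has a smaller supremum.

Strict positive definiteness cannot be omitted either. For the constant kernel $K=I$ we have $\mathcal H_x=\mathcal H$, so (1.1) places no restriction on $\Omega$.

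Finally, lower semicontinuity is needed. For the Gaussian kernel on $\mathbb R$, let $\Omega(f)=\|f\|^2$ if $f$ is a finite expansion, and $\Omega(f)=\|f\|^2+1$ otherwise. The same segment argument shows that $\Omega$ has both properties in Theorem 2(b), but $\Omega$ is not a function of the norm.

## 5 Conclusions and future directions

We have characterized the lower semicontinuous regularizers which have a representer theorem, for global and for local minimizers, in the RKHS of any regular matrix–valued kernel. They are the monotone functions of a Gram matrix with values in an algebra determined by the kernel. Repeated minimal norm interpolation can approximate every compact contraction which commutes with this algebra.

Our results do not cover kernels with a finite dimensional RKHS, such as polynomial kernels, or infinite dimensional output spaces. The proof uses arbitrarily many independent nodes and a bound on the rank of the generators, so these cases call for other methods. It would also be of interest to classify the additional regularizers which appear for rough kernels, as in section 4.2.
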